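# A Short Convergence Proof for Stochastic Dynamic Cache Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Dynamic Cache Partitioning (SDCP), due to Araldo, Dán and Rossi, divides a cache among content providers using only their aggregate miss rates. Its convergence theorem was derived from strictly convex interpolation, a subgradient calculation and the supermartingale convergence theorem.

In this paper we replace these steps with an exchange of storage between two providers, which yields a linear recursion for the mean square error. We assume convex miss intensities, bounded arrivals, conditionally unbiased measurements, and deterministic step sizes that vanish and have infinite sum. We prove that SDCP then converges in mean square, hence in probability, to the set of minimizers of the piecewise linear interpolant of the miss intensity. The original statement uses an unspecified strictly convex interpolant, and is false for some choices of it. We show that, for unbiased measurements, our theorem contains that statement in every instance in which it is true.

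## I. Introduction

Encryption prevents a network operator from seeing which objects its users request, and so from running a conventional cache. The operator can still give each content provider (CP) a share of the storage and count the misses of each share. Araldo, Dán and Rossi [1] showed how to adapt the shares from these counts alone. Their main theorem [1, Theor. 13] states that the virtual allocation maintained by their algorithm, SDCP, converges in probability to the minimizer of an interpolant of the expected miss intensity.

In this paper we give a short proof based on one observation. Compare the current allocation with the *nearest* optimal one. A CP that holds too much storage must value its next slot strictly less than a CP that holds too little, for otherwise an exchange between the two would produce a nearer optimum. There are only finitely many slot values, so "strictly less" means less by a fixed amount. Up to a noise term, every iteration therefore removes a fraction of the mean square error proportional to the step size.

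The proof consists of Lemmas 1 and 2 and Theorem 3. It uses no result of [1], no martingale theory and no subsequence argument. Under the assumptions of Sec. III it also allows ties between CPs and step sizes that are not square summable.

Two points in the statement of [1] need correction.

- **The interpolant.** In [1] it is an unspecified strictly convex function, but the minimizer depends on which one is chosen. The function that SDCP minimizes is the piecewise linear interpolant. When this has a unique minimizer, we recover the statement of [1] verbatim for an explicit strictly convex interpolant. When it does not, no interpolant makes that statement true.
- **The noise.** The proof in [1] uses conditionally unbiased measurements and attributes this property to stationary arrivals. Stationarity alone implies neither the property nor the theorem, so we list the property as a hypothesis.

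Sec. II discusses earlier work and Sec. III recalls the model and the algorithm. Sec. IV proves convergence and justifies the two corrections. Sec. V concludes.

## II. Related Work

The closest work is [1], whose arXiv version is the one we refer to throughout. A journal version appeared as [2]. The proof in [1] adapts Shor's analysis of the stochastic subgradient method [3, Theor. 46]. The general form of that argument is given, for example, by Ram, Nedić and Veeravalli [4, Theor. 3.3]. It establishes a subgradient inequality, applies the Robbins–Siegmund theorem [5], and identifies the limit along a subsequence. In [4], mean square convergence is then deduced from almost sure convergence. We obtain it directly.

Recursions for the mean square error go back to Robbins and Monro [6]. The type used here is standard under strong convexity [7], and under a growth condition, with the error measured to the nearest minimizer [8]. Wang and Spall introduced the mid-point perturbation that SDCP adapts [9] and studied its mean square error [10]. We claim no novelty for the recursion. Our task is to verify its drift condition for SDCP, whose objective is not strongly convex.

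Piecewise linear interpolation is an established tool in discrete stochastic approximation [11]. The general theory of weak sharp minima [12] implies that a polyhedral objective grows linearly away from its minimizers, and exchanges between two users are the classical optimality test in separable resource allocation [13]. Our contribution is to apply such an exchange at the nearest minimizer. This gives the drift condition in a few lines, with an explicit constant and without the general theory.

## III. Stochastic Dynamic Cache Partitioning

### A. System Model

A cache of $K$ slots is shared by $P$ CPs. As in [1], $P$ is even, an idle CP being added if necessary. When CP $p$ holds $n\in\{0,\dots,K\}$ slots, its expected miss intensity is $L_p(n)$. We write $\vec L(\theta)=(L_p(\theta_p))_p$ for integer $\theta$. Let $K'=K-P/2\ge1$. The virtual allocations form the simplex

$$S=\Big\{\theta\in\mathbb R_{\ge0}^P:\ \sum_p\theta_p=K'\Big\}.$$

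The Euclidean norm is denoted by $\|\cdot\|$, the Euclidean projection onto $S$ by $\varphi$, and the componentwise product by $\circ$.

### B. The SDCP Algorithm

Starting from a given $\theta^{(0)}\in S$, time slot $k=0,1,\dots$ proceeds as follows.

1. Draw $D^{(k)}$ independently and uniformly from the vectors in $\{-1,1\}^P$ with zero sum.
2. Apply each of the allocations ${}^{\pm}\theta^{(k)}=\lfloor\theta^{(k)}\rfloor+\frac12(\mathbf 1\pm D^{(k)})$ for half of the time slot, and measure the miss rate vectors ${}^{\pm}y^{(k)}$.
3. With $\delta y^{(k)}={}^{+}y^{(k)}-{}^{-}y^{(k)}$, set
$$\hat g^{(k)}=\delta y^{(k)}\circ D^{(k)}-\tfrac1P\big(\delta y^{(k)}\cdot D^{(k)}\big)\mathbf 1,\qquad \theta^{(k+1)}=\varphi\big(\theta^{(k)}-a^{(k)}\hat g^{(k)}\big).$$

The measurement noise is $\delta\varepsilon^{(k)}=\delta y^{(k)}-\big(\vec L({}^{+}\theta^{(k)})-\vec L({}^{-}\theta^{(k)})\big)$. We make four assumptions.

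- **(A1)** For each $p$, the difference $L_p(n+1)-L_p(n)$ is nondecreasing in $n$.
- **(A2)** There is a constant $B>0$ with $\|{}^{\pm}y^{(k)}\|\le B$ for all $k$.
- **(A3)** $\mathbb E[\delta\varepsilon^{(k)}\circ D^{(k)}\mid\theta^{(k)}]=0$ for all $k$.
- **(A4)** The step sizes $a^{(k)}>0$ are deterministic, $a^{(k)}\to0$, and $\sum_ka^{(k)}=\infty$.

Assumptions (A1) and (A4) are weaker than those of [1], which asks for strict convexity and $\sum_k(a^{(k)})^2<\infty$. Assumption (A2) follows from its bound on the number of arrivals.

Assumption (A3) is the form of unbiasedness that [1] uses to obtain its Cor. 12. It holds, for instance, when the CPs store their most popular objects and the stationary requests of each time slot are independent of earlier requests and of the perturbations. In that case each measured rate has the prescribed mean given $D^{(k)}$ and the whole past.

## IV. Convergence Analysis of SDCP

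We fix notation (Sec. IV-A), compute the mean update (Sec. IV-B) and prove convergence (Sec. IV-C). The comparison with the statement of [1] (Sec. IV-D) is not needed for the proof.

### A. Preliminaries

For $0\le x<K$ define the *slope*

$$s_p(x)=L_p(\lfloor x\rfloor+1)-L_p(\lfloor x\rfloor),$$

and write $s(\theta)=(s_p(\theta_p))_p$. By (A1), each $s_p$ is nondecreasing. Let $\gamma$ be the smallest positive difference between two of the finitely many numbers $s_p(n)$, $1\le p\le P$, $0\le n<K$. If they are all equal, put $\gamma=1$.

The piecewise linear interpolant of the miss intensity is

$$F(\theta)=\sum_pF_p(\theta_p),\qquad F_p(x)=L_p(0)+\int_0^xs_p(t)\,dt .$$

It is continuous and convex, so its set $S^*$ of minimizers over $S$ is nonempty, closed and convex.

We use one standard fact: the Euclidean projection onto a nonempty closed convex set is well defined and 1-Lipschitz [14, Fact 1.5].

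### B. Consistency

Every $\theta^{(k)}$ lies in $S$ by construction. The allocations ${}^{\pm}\theta^{(k)}$ are thus nonnegative integer vectors with sum at most $K'+P/2=K$, and they fit in the cache. The next lemma describes the update they produce.

**Lemma 1.** *Assume (A2) and (A3), and let $c=4B^2$. Then $\|\hat g^{(k)}\|^2\le c$. Moreover, if $v$ is a bounded measurable function of $\theta^{(k)}$ whose components sum to zero, then*

$$\mathbb E[\hat g^{(k)}\cdot v]=\mathbb E[s(\theta^{(k)})\cdot v].$$

*Proof.* We omit the index $k$. The vector $\hat g$ is the orthogonal projection of $\delta y\circ D$ onto the zero-sum vectors. Hence $\|\hat g\|\le\|\delta y\|\le2B$ and $\hat g\cdot v=(\delta y\circ D)\cdot v$. For either sign of $D_p$ we have $D_p\big(L_p({}^+\theta_p)-L_p({}^-\theta_p)\big)=s_p(\theta_p)$. So $\delta y\circ D=s(\theta)+\delta\varepsilon\circ D$, and (A3) gives the claim. ∎

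### C. Convergence

We first show that the mean update pushes the allocation toward the nearest minimizer.

**Lemma 2.** *Assume (A1). Let $\theta\in S$, and let $z$ be the point of $S^*$ nearest to $\theta$. Then*

$$s(\theta)\cdot(\theta-z)\ \ge\ \frac\gamma2\|\theta-z\|_1\ \ge\ \frac{\gamma}{2K'}\|\theta-z\|^2 .$$

*Proof.* We may assume $\theta\ne z$. Take any $p$ with $\theta_p>z_p$ and any $q$ with $\theta_q<z_q$, and let $t=\min(\theta_p-z_p,\ z_q-\theta_q)$. Moving $t$ units of $z$ from $q$ to $p$ gives a point $z'\in S$ that is strictly nearer to $\theta$. Thus $z'\notin S^*$, and since the slopes are nondecreasing,

$$0<F(z')-F(z)=\int_{z_p}^{z_p+t}s_p-\int_{z_q-t}^{z_q}s_q\ \le\ t\,\big(s_p(\theta_p)-s_q(\theta_q)\big).$$

Therefore $s_p(\theta_p)-s_q(\theta_q)\ge\gamma$ for every such pair.

The positive parts and the negative parts of $\theta-z$ each add up to $m=\frac12\|\theta-z\|_1$. Taking the minimum and the maximum over $p$ and $q$ as above,

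$$s(\theta)\cdot(\theta-z)\ \ge\ m\,\Big(\min_ps_p(\theta_p)-\max_qs_q(\theta_q)\Big)\ \ge\ \gamma m .$$

The second inequality of the lemma holds because every component of $\theta-z$ has absolute value at most $K'$. ∎

The main result now follows.

**Theorem 3.** *Assume (A1)–(A4). Let $u_k=\mathbb E\,[\operatorname{dist}(\theta^{(k)},S^*)^2]$ and $\mu=\gamma/K'$. Then*

$$u_{k+1}\le\big(1-\mu a^{(k)}\big)u_k+c\,\big(a^{(k)}\big)^2,\tag{1}$$

*and $u_k\to0$. In particular, if $F$ has a unique minimizer $\theta^*$ over $S$, then for every $\delta>0$*

$$\lim_{k\to\infty}\Pr\{\|\theta^{(k)}-\theta^*\|>\delta\}=0 .$$

*Proof.* The projection $\varphi$ is 1-Lipschitz and fixes the points of $S$. So for every $z\in S$,

$$\|\theta^{(k+1)}-z\|^2\le\|\theta^{(k)}-z\|^2-2a^{(k)}\,\hat g^{(k)}\cdot(\theta^{(k)}-z)+c\,\big(a^{(k)}\big)^2.\tag{2}$$

Let $z$ be the point of $S^*$ nearest to $\theta^{(k)}$, which is a continuous function of $\theta^{(k)}$. The left side of (2) is then at least $\operatorname{dist}(\theta^{(k+1)},S^*)^2$. By Lemmas 1 and 2, $2\,\mathbb E[\hat g^{(k)}\cdot(\theta^{(k)}-z)]\ge\mu u_k$. Taking expectations in (2) gives (1).

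Fix $\eta>0$. For all large $k$ we have $\mu a^{(k)}\le1$ and $c\,a^{(k)}\le\mu\eta$, and then (1) gives

$$u_{k+1}-\eta\le\big(1-\mu a^{(k)}\big)(u_k-\eta).$$

The product of these factors tends to zero because $\sum_ka^{(k)}=\infty$. Hence $\limsup_ku_k\le\eta$, and so $u_k\to0$. Finally, if $S^*=\{\theta^*\}$, then $\Pr\{\|\theta^{(k)}-\theta^*\|>\delta\}\le u_k/\delta^2$ by Markov's inequality. ∎

### D. The Limit Allocation

Theor. 13 of [1] asserts convergence in probability to the minimizer over $S$ of $\bar L=\sum_p\bar L_p$, where $\bar L_p$ is some continuous, strictly convex interpolant of $L_p$. Its proof treats the mean update as a subgradient of $\bar L$ [1, Lemma 10]. This cannot be right, because the mean update is constant on each unit cell, whereas a strictly convex function has different subgradients at different points. The following example shows that the statement is affected too.

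**Example.** Let $P=K=2$, $L_1(n)=3\cdot2^{-n}$ and $L_2(n)=2\cdot2^{-n}$. To realize these intensities, let evenly spaced requests arrive with a uniformly random phase, five per half slot of unit length. Each request is, independently, for object $i\ge1$ of CP $p$ with probability $L_p(i)/5$. The arrivals are stationary and (A1)–(A3) hold.

Here $S=\{(x,1-x):0\le x\le1\}$ and $F=4-x/2$, so SDCP converges to $(1,0)$. The strictly convex interpolants $3\cdot2^{-x}$ and $2\cdot2^{-x}$ instead give $\bar L=3\cdot2^{-x}+2^x$, which is minimized at $x=\log_43<1$.

Now toss one coin at the outset to decide whether the two CPs swap roles. The arrivals remain stationary and bounded, and the expected miss intensities remain decreasing and strictly convex. By Theorem 3, applied conditionally on the coin, the limit is $(1,0)$ or $(0,1)$ according to the outcome. There is then no deterministic limit, so stationarity cannot replace (A3).

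The next result shows that Theorem 3 loses nothing that is true in the original statement.

**Proposition 4.** *Let the $L_p$ be strictly convex, as in [1], and let (A2) and (A3) hold for every run.*

*(a) If $S^*=\{\theta^*\}$, there are continuous, strictly convex interpolants $\bar L_p$ on $[0,K]$ whose sum has $\theta^*$ as its unique minimizer over $S$. For these interpolants, Theorem 3 gives [1, Theor. 13] as stated.*

*(b) Conversely, suppose that SDCP converges in probability to one point $\theta^\circ$ for every initial allocation and all deterministic step sizes with $\sum_ka^{(k)}=\infty$ and $\sum_k(a^{(k)})^2<\infty$. Then $S^*=\{\theta^\circ\}$.*

*Proof.* (a) Let $h(x)=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$, which is 1-Lipschitz and vanishes at the integers. Put $\bar L_p=F_p-\frac\gamma4h$. On $(n,n+1)$ the derivative of $\bar L_p$ increases strictly from $s_p(n)-\frac\gamma4$ to $s_p(n)+\frac\gamma4$. Since $s_p(n+1)\ge s_p(n)+\gamma$, the function $\bar L_p$ is a strictly convex interpolant.

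For $\theta\in S$ write $v=\theta-\theta^*$. Lemma 2, applied at the points $\theta^*+tv$, gives

$$F(\theta)-F(\theta^*)=\int_0^1s(\theta^*+tv)\cdot v\,dt\ \ge\ \frac\gamma2\|v\|_1 .$$

Hence $\bar L(\theta)-\bar L(\theta^*)\ge\frac\gamma4\|v\|_1$, and $\theta^*$ is the unique minimizer.

(b) Let $z\in S^*$. Since the slopes are nondecreasing,

$$s(\theta)\cdot(\theta-z)\ge F(\theta)-F(z)\ge0\qquad\text{for all }\theta\in S.\tag{3}$$

Start SDCP at $z$ with $a^{(k)}=\alpha/(k+1)$. By (2), (3) and Lemma 1, $\mathbb E\|\theta^{(k)}-z\|^2\le c\sum_j(a^{(j)})^2\le2c\alpha^2$ for all $k$. Letting $k\to\infty$ gives $\|\theta^\circ-z\|^2\le2c\alpha^2$. As $\alpha>0$ is arbitrary, $z=\theta^\circ$. ∎

Uniqueness is the generic case. Indeed, $F(\theta)-F(0)$ is a combination of the numbers $s_p(n)$ with weights $\min\{1,(\theta_p-n)^+\}$, which lie in $[0,1]$ and add up to $K'$. Suppose that the $K'$-th and $(K'+1)$-th smallest of these numbers differ. Then the only minimizer is the integer allocation that puts weight one on the $K'$ smallest.

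The proof in [1] passes through almost sure convergence, for which it conditions on the whole past. Under that stronger form of (A3), almost sure convergence also follows from Theorem 3, with or without ties.

**Corollary 5.** *Assume (A1)–(A4) and $\sum_k(a^{(k)})^2<\infty$, and let (A3) hold conditionally on $\theta^{(0)},\dots,\theta^{(k)}$. Then $\theta^{(k)}$ converges almost surely to a possibly random point of $S^*$.*

*Proof.* Fix $k$, let $z$ be the point of $S^*$ nearest to $\theta^{(k)}$, and put $r_n=c\sum_{j\ge n}(a^{(j)})^2$. By (2), (3) and the computation in Lemma 1, $X_n=\|\theta^{(n)}-z\|^2+r_n$ is a nonnegative supermartingale for $n\ge k$. Ville's maximal inequality, $\Pr\{\sup_{n\ge k}X_n\ge\lambda\}\le\mathbb E[X_k]/\lambda$, gives

$$\Pr\Big\{\sup_{n\ge k}\|\theta^{(n)}-z\|\ge\delta\Big\}\le\frac{u_k+r_k}{\delta^2}.$$

The right side tends to zero as $k\to\infty$, so the sequence is almost surely Cauchy. Its limit lies in $S^*$ because $u_k\to0$. ∎

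## V. Conclusion

With convex miss intensities, bounded and conditionally unbiased measurements, and vanishing deterministic steps of infinite sum, the convergence of SDCP follows from one exchange of storage and one scalar recursion. The argument also identifies the limit as the set of minimizers of the piecewise linear interpolant. The recursion (1) is explicit, but its constant depends on the smallest gap between slopes, which may be very small for large catalogs. We do not claim that it predicts the speed of convergence in practice.
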